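\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bfo}{\mathbf{1}}
\newcommand{\cH}{\mathbf{H}}
\newcommand{\cG}{\mathbf{G}}
\newcommand{\cZ}{\mathbf{Z}}
\newcommand{\cE}{\mathbf{E}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\trdeg}{\operatorname{trdeg}}
\newcommand{\Gr}{\operatorname{Gr}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On Algebraic Independence and Identifiability from Aggregate Data for Generic Replicator Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
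\maketitle

\begin{abstract}
The state of a population game is seldom observed in full. Often the only record is one aggregate, pooled over strategies and over populations. We ask what such a record determines. We consider polynomial games with at least three strategies, either unrestricted or zero-sum, whose coefficients are generic; almost every game of either kind qualifies. Our main result is that any finitely many non-stationary interior replicator trajectories of such games are algebraically independent, unless one is a relabeling of another. It follows that a single unknown rational statistic of several non-interacting populations, observed without noise on any time interval, determines within this class the number of populations it involves, their strategy frequencies, their payoffs up to a common shift, and the statistic itself. No rational differential system of smaller dimension produces the same record. For one population, the game is also unique among all games, generic or not, of no larger size and degree.
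\end{abstract}

\noindent\textbf{Keywords:} Replicator Dynamics; Zero-sum Games; Identifiability; Algebraic Independence

\section{Introduction}

The replicator dynamics~\cite{TJ,HS} describe selection among $n$ strategies in a large population. The state is the vector $x(t)$ of strategy frequencies, a point of the simplex $\Delta^{n-1}$. Given a payoff vector $p(x)$, the state obeys
\begin{equation}\label{eq:rep}
\dot x=f(x):=\diag(x)\,g(x),\qquad g(x):=p(x)-\big(x^\top p(x)\big)\bfo .
\end{equation}
Pairwise contests give $p(x)=Hx$ with a constant matrix $H$. Contests in groups of $d+1$ agents give a polynomial $p$ of degree $d$. The game is zero-sum if $x^\top p(x)\equiv0$.

Yin, Chen and Sinopoli~\cite{YCS} posed the inverse problem of recovering the game from its dynamics. They showed that $f$ determines a constant payoff matrix up to a shift of each column, but does not determine a state-dependent one. In fact, every polynomial replicator field comes from a skew-symmetric polynomial payoff matrix. They proposed this representation as a tool for inferring competition from aggregate data. Their construction, however, takes the whole function $g$ as its input.

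An observer usually has much less. Only one trajectory is available, and only one number is recorded along it, such as a market share, a mean trait or a diversity index. The number of strategies may be unknown, and so may the formula for the recorded quantity. The record may also pool several separate populations, which play the same game or different games. Can $g$ still be recovered?

We show that it can, if the games are generic and have at least three strategies, the trajectories are interior and non-stationary, and the record is an exact rational function of the states. The reason is a rigidity property of~\eqref{eq:rep}: distinct trajectories of this kind satisfy no polynomial relation other than $\sum_ix_i=1$. Two different explanations of one record would give such a relation. The result holds in every dimension and degree, both for unrestricted games and within the zero-sum class. Genericity is required of the games only. No exceptional set of initial states or statistics has to be removed.

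\paragraph{Literature review.}
Identification from one fully observed trajectory is studied numerically for game dynamics in~\cite{SVP}, and for linearly parametrized analytic systems in~\cite{BHOT}. Remien et al.~\cite{RER} consider Lotka--Volterra models observed through relative abundances. N\v{e}mcov\'a~\cite{Nem} treats identifiability of rational systems within a given parametrized family. Takens' theorem~\cite{Tak} recovers the state space from a generic scalar observation, but only up to a diffeomorphism, so it gives neither strategies nor payoffs. On the negative side, an arbitrary unknown observation function can destroy identifiability~\cite{LBB}, and pairwise models can closely approximate trajectories of higher-order ones~\cite{CS}.

The absence of invariant subvarieties for generic polynomial vector fields goes back to Jouanolou~\cite{Jou}; see also~\cite{CP}. The work closest to ours comes from the model theory of differential equations. Jaoui~\cite{Jao} proved that generic polynomial vector fields of degree and dimension at least two are strongly minimal and geometrically trivial. These properties reduce algebraic relations among solutions to finite correspondences between two solutions; a general reduction to pairs is given in~\cite{FJM}. Replicator fields are not covered by~\cite{Jao}, since they have invariant faces, and we also need to exclude the correspondences. Duan and Nagloo~\cite{DN} proved algebraic independence of solutions for the classical planar Lotka--Volterra system, and Duan, Eagles and Jimenez~\cite{DEJ} treated several planar systems at once. We know of no earlier independence theorem for replicator or Lotka--Volterra systems in arbitrary dimension. Our proof uses no model theory.

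Section~\ref{sec:main} gives an example, the results and a sketch of the proof. Section~\ref{sec:proof} contains the proof, and Section~\ref{sec:end} concludes.

\paragraph{Notation.}
We put $r:=n-1$, $\ell(x):=\bfo^\top x$ and $\cH:=\{x\in\C^n\mid \ell(x)=1\}$. The vertices of the simplex are $e_1,\dots,e_n$. A \emph{rest point} is a zero of $f$ in $\cH$, possibly complex. We write $L$ for differentiation along $f$, and $\trdeg$ for transcendence degree, over $\C$ unless indicated.

Let $\cG_{n,d}$, for $d\ge1$, be the space of vectors $p=(p_1,\dots,p_n)$ of homogeneous polynomials of degree $d$. Every polynomial payoff vector of degree at most $d$ agrees on $\cH$ with exactly one of them. Let $\cZ_{n,d}\subset\cG_{n,d}$ be the subspace where $x^\top p\equiv0$. By~\cite[Proposition~2]{YCS}, it consists of the vectors $A(x)x$ with $A$ skew-symmetric and homogeneous of degree $d-1$. Both spaces contain every constant zero-sum game, in the form $\ell^{d-1}Ax$.

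A member of $\cG_{n,d}$ or $\cZ_{n,d}$ is \emph{generic}, of type $\cG$ or $\cZ$ respectively, if its coordinates in a rational basis of that space are algebraically independent over $\Q$. Lebesgue-almost every real member of either space is generic.

\section{Motivating Example and Main Result}\label{sec:main}

\subsection{Motivating Example}

The following example shows how an aggregate can reveal hidden frequencies, and how it can fail to.

\begin{example}\label{ex}
Consider the zero-sum game
\[
A=\begin{bmatrix}0&c&-b\\-c&0&a\\b&-a&0\end{bmatrix},\qquad a,b,c>0 .
\]
If $y=x_1$ is recorded along an interior trajectory, then $(b+c)x_2=\dot y/y+b(1-y)$. Thus the whole state is a rational function of $y$ and $\dot y$. There are three obstacles to a general statement of this kind.

\smallskip\noindent\emph{Case 1: Special payoffs.} The product $x_1^ax_2^bx_3^c$ is conserved. If $a,b,c$ are integers, it is a nonconstant polynomial statistic whose record is constant.

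\smallskip\noindent\emph{Case 2: Two strategies.} A constant zero-sum game with $n=2$ gives $\dot x_1=c\,x_1(1-x_1)$. The odds $x_1/(1-x_1)$ of any two interior trajectories are proportional. Hence any number of such populations can be pooled into a one-dimensional system.

\smallskip\noindent\emph{Case 3: Clones.} Splitting a hidden strategy into two identical copies does not change the record. So a game cannot be unique among all larger games.
\end{example}

\subsection{Main Result}

Call a trajectory \emph{regular} if it lies in the interior of the simplex and is not stationary. A \emph{relabeling} of a trajectory is obtained by permuting its coordinates, possibly trivially.

\begin{theorem}\label{thm:ind}
For $a=1,\dots,k$, let $x^{(a)}(t)$ be a regular trajectory of a generic game with $n_a\ge3$ strategies. Suppose that none of these trajectories is a relabeling of another. Then the functions
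\[
x^{(a)}_i(t),\qquad 1\le a\le k,\quad 1\le i\le n_a-1,
\]
are algebraically independent over $\C$.
\end{theorem}

The games may differ in size, degree and type. Each needs only to be generic by itself, so they may also coincide.

To state the consequence for the inverse problem, define a \emph{generic model} to be a list of games and trajectories as in Theorem~\ref{thm:ind}, together with a rational function $\varphi$ on the product of the $k$ hyperplanes that depends on every factor. Its \emph{signal} is
\[
y(t):=\varphi\big(x^{(1)}(t),\dots,x^{(k)}(t)\big).
\]
By Theorem~\ref{thm:ind}, the signal is defined outside a discrete set of times. Two models are \emph{equivalent} if, after reordering populations and relabeling strategies, they have the same trajectories, the same vector fields and the same $\varphi$.

\begin{theorem}\label{thm:id}
Let $y$ be the signal of a generic model on a nonempty open interval $I$.
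\begin{enumerate}
\item Every generic model with signal $y$ on $I$ is equivalent to the given one, whatever its numbers of populations and strategies, its degrees and its types.
\item Let $\Gamma$ be the finite group of reorderings and relabelings that preserve both the joint vector field and $\varphi$. Then
\[
\C(y,\dot y,\ddot y,\dots)=\C\big(x^{(1)},\dots,x^{(k)}\big)^{\Gamma},
\]
the field of $\Gamma$-invariant rational functions of the states. In particular, a system $\dot z=h(z)$, $y=\psi(z)$, with $h$ and $\psi$ rational, that produces $y$ has dimension at least $\sum_a(n_a-1)$.
\item Suppose that $k=1$ and that the game has $n$ strategies and degree $d$. Suppose that $y$ is also a rational statistic of a trajectory of a game, not necessarily generic, with at most $n$ strategies and degree at most $d$. Then the two models are equivalent.
\end{enumerate}
\end{theorem}

\begin{remark}
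Two payoff vectors give the same vector field exactly when they differ on $\cH$ by $c(x)\bfo$ for a scalar polynomial $c$. Theorem~\ref{thm:id} therefore recovers $g$, which is the input required in~\cite{YCS}. A constant matrix is recovered up to adding $\bfo v^\top$, and a constant skew-symmetric matrix is recovered exactly, in both cases up to relabeling. Some restriction on $\varphi$ is necessary: on a short interval, any analytic signal is an analytic function of any regular trajectory.
\end{remark}

Finitely many samples suffice once the size of the model is fixed. The next statement is proved in Appendix~\ref{app:samples}.

\begin{corollary}\label{cor:samples}
Fix a generic model consisting of $k$ constant $n\times n$ games and the pooled frequency $y=\sum_aw_ax_1^{(a)}$, where $w_a>0$ and $\sum_aw_a=1$. For almost every choice of $kn^2$ times in $I$, every generic model of this form with the same samples is equivalent to the given one. If $k=1$, the competing matrix need not be generic.
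\end{corollary}

\noindent\emph{Sketch of the proof.}
There are four steps. First, the only invariant subvarieties of positive dimension in $\cH$ are the spans of faces. This settles the case of one trajectory (Subsection~\ref{ss:inv}). Second, side information that constrains a regular trajectory algebraically must determine it up to finitely many choices. Otherwise the constraint would degenerate, at a rest point, to a forbidden invariant subvariety (Subsection~\ref{ss:min}).

Third, we treat two trajectories. A finite correspondence of a game with itself becomes a diagonal scaling in linearizing coordinates at a vertex, and the dynamics along the edges force the scaling to be trivial. A count of poles then shows that a correspondence between two games is a relabeling (Subsection~\ref{ss:two}). Finally, from a relation among three or more trajectories we build a monomial, and obtain a contradiction by sending all but two of the populations to vertices (Subsection~\ref{ss:ind}).

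\section{Proof of the Main Result}\label{sec:proof}

We work in an algebraic setting. A \emph{differential field} is a field $M\supseteq\C$ with a $\C$-linear derivation $u\mapsto u'$. The derivation extends uniquely to any algebraic extension. Hence an $M$-embedding of an algebraic extension into a differential extension of $M$ respects derivatives. All valuations are trivial on $\C$.

A \emph{solution} of a game is a vector $x\in M^n$ with $\ell(x)=1$ and $x'=f(x)$. It is \emph{regular} if $x'\neq0$ and every $x_i\ne0$. Regular trajectories are regular solutions in the fraction field of the analytic functions on $I$. We prove Theorem~\ref{thm:ind} for regular solutions in any differential field, and we allow complex payoffs.

In Subsections~\ref{ss:gen}--\ref{ss:two}, $p$ is generic in $\cE$, which is either $\cG_{n,d}$ or $\cZ_{n,d}$. We assume $n\ge3$ unless stated otherwise.

\subsection{Properties of Generic Games}\label{ss:gen}

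A surjective linear map defined over $\Q$ sends generic points to generic points. Hence the subgame on a set $S$ of at least two strategies is generic of the same type. Let $\Q_S$ be the field generated by its coefficients. For the same reason,
\begin{equation}\label{eq:free}
\text{the coefficients of the forms $p_j|_{\C^S}$, $j\notin S$, are algebraically independent over $\Q_S$.}
\end{equation}
For type $\cZ$, note that $p_j|_{\C^S}=\sum_{i\in S}A_{ji}x_i$, and these entries of $A$ do not enter the subgame.

It is convenient to compactify $\cH$ to $\PP^r$. Let $V:=\sum_ix_ip_i\,\partial/\partial x_i$. For a rational function $R$ that is homogeneous of degree zero,
\begin{equation}\label{eq:proj}
LR=VR/\ell^d .
\end{equation}
Replacing $\ell$ by another linear form gives a polynomial vector field on another affine chart. On overlaps, these fields differ by nonvanishing factors. Their zeros are called \emph{singular points}. A subvariety of $\PP^r$ is \emph{invariant} if their local flows preserve it. Intersections and irreducible components of invariant subvarieties are invariant.

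The \emph{walls} are the hyperplanes $x_i=0$ and, for type $\cZ$, also the hyperplane $\ell=0$. They are invariant. A \emph{flat} is a nonempty intersection of walls, or $\PP^r$ itself.

For type $\cZ$, all $n+1$ walls play the same role. Indeed, let $W$ be a homogeneous field of degree $d+1$ tangent to all walls, so that $W\ell=c\,\ell$ for a form $c$. Subtracting $c$ times the Euler field gives a field that annihilates $\ell$. So $\cZ_{n,d}$ is the space of all such $W$ modulo multiples of the Euler field. The linear maps that permute $x_1,\dots,x_n,-\ell$ act on this space by linear automorphisms defined over $\Q$, and therefore preserve genericity.

\begin{lemma}\label{lem:transfer}
Let $n\geq2$. There are finitely many rest points, and they are algebraic over the field generated by the coefficients of $p$. Let $x^*$ be one of them, with support $S$. Then every polynomial equation over $\Q$ satisfied by $(p,x^*)$ is satisfied by every pair $(\hat p,\hat x)$ in which $\hat p\in\cE$ and $\hat x$ is a rest point of $\hat p$ with support $S$.
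\end{lemma}

\begin{proof}
Fix $\hat x\in\cH$ with support $S$. The velocity at $\hat x$ depends linearly on $\hat p$, is supported in $S$ and has zero sum. Every such vector occurs. To see this, write it as $\diag(\hat x)v$ with $v^\top\hat x=0$, and use the constant game $v\bfo^\top-\bfo v^\top$. Thus being a rest point imposes $|S|-1$ independent linear conditions on $\hat p$, while $\hat x$ ranges over an irreducible variety of dimension $|S|-1$. The pairs $(\hat p,\hat x)$ therefore form an irreducible variety of dimension $\dim\cE$, defined over $\Q$. Since $p$ alone has transcendence degree $\dim\cE$ over $\Q$, the pair $(p,x^*)$ lies on no proper subvariety defined over $\Q$, and $x^*$ is algebraic over $\Q(p)$. The set of rest points is thus a countable variety, so it is finite.
\end{proof}

The next lemma controls the behavior at infinity.

\begin{lemma}\label{lem:pole}
For type $\cG$, no singular point lies on $\ell=0$. Moreover, let $x$ be a vector over a field with valuation $\nu$, such that $\ell(x)=1$ and $\mu:=\min_i\nu(x_i)<0$.
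\begin{enumerate}
\item For type $\cG$, there are $i,j$ with $\nu(x_i)=\nu(x_j)=\mu$ and $\nu(g_i(x)-g_j(x))=d\mu$.
\item For type $\cZ$, there is an $i$ with $\nu(g_i(x))=d\mu$.
\end{enumerate}
In particular, if $\nu(u')\ge\nu(u)$ for all $u$, then every regular solution has $\nu(x_i)\ge0$ for all $i$.
\end{lemma}

\begin{proof}
The points of $\{\ell=0\}\subset\PP^r$ with support $S$ form a variety of dimension $|S|-2$. Such a point is singular when the values $p_i$, $i\in S$, are equal there. These are $|S|-1$ independent conditions on $\cG_{n,d}$, so a generic $p$ has no such point. Similarly, the equation $p(X)=0$ at a point $X\ne0$ imposes $n-1$ independent conditions on $\cZ_{n,d}$. So a generic $p$ of type $\cZ$ has no zero on $\{\ell=0\}\cong\PP^{n-2}$. By the Nullstellensatz, both facts persist over extensions of $\C$.

Now divide $x$ by an entry of valuation $\mu$ and pass to the residue field. This gives $X\neq0$ with $\ell(X)=0$. Items 1 and 2 follow by homogeneity, since $g_i-g_j=p_i-p_j$, and $g=p$ for type $\cZ$. The last claim follows from $g_i(x)=x_i'/x_i$.
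\end{proof}

By these lemmas and the symmetry of the walls, there are finitely many singular points in $\PP^r$, and any given one may be assumed to lie in $\cH$.

For a rest point $x^*$, let $\Lambda(x^*)\subset\C$ be the $\Q$-span of the $r$ eigenvalues of the linearization of $f|_{\cH}$. If $x_j^*=0$, then $g_j(x^*)$ is one of these eigenvalues. At $e_n$, the eigenvalues are $\lambda_j:=g_j(e_n)$ for $j\le r$. They are linearly independent over $\Q$.

\begin{lemma}\label{lem:eig}
Let $x^*$ be a rest point.
\begin{enumerate}
\item If $x_j^*=0$, then $g_j(x^*)\neq0$, and no nonzero rational multiple of $g_j(x^*)$ is an eigenvalue at $x^*$ of the subgame without strategy $j$.
\item If $\Lambda(e_n)\subseteq\Lambda(x^*)$, then $x^*=e_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, let $S$ omit only $j$. By Lemma~\ref{lem:transfer}, the point $x^*$ and the eigenvalues of the subgame are algebraic over $\Q_S$. By~\eqref{eq:free}, $g_j(x^*)$ is transcendental over $\Q_S$.

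For item 2, a dimension count shows that $\Lambda(x^*)=\Lambda(e_n)$ and that the eigenvalues at $x^*$ form a basis of this space. Suppose that $x^*\ne e_n$.

\smallskip\noindent\emph{Case 1: $x^*$ is supported in $S=\{j,n\}$.} Choose $i\notin S$. The point $x^*$ is algebraic over $\Q_S$, and evaluations at $x^*$ and at $e_n$ are independent functionals on binary forms of degree $d$. By~\eqref{eq:free}, the eigenvalue $g_i(x^*)$ is transcendental over $\Q_S(\lambda_1,\dots,\lambda_r)$. This is a contradiction.

\smallskip\noindent\emph{Case 2: The support $S$ of $x^*$ contains two indices other than $n$.} The trace of the linearization at $x^*$ equals $\sum_j c_j\lambda_j$ for some nonzero $c\in\Q^n$ with $c_n=0$. By Lemma~\ref{lem:transfer}, the same identity holds for every real $\hat x\in\cH$ with support $S$ and every constant skew-symmetric $A$ with $A\hat x=0$. There the Jacobian is $\diag(\hat x)A$. It has zero trace and maps into the tangent space of $\cH$, so the identity reads $c^\top Ae_n=0$. As this holds for all such $A$, the vectors $c,e_n,\hat x$ are linearly dependent. Hence $(\hat x_1,\dots,\hat x_r)$ is proportional to $(c_1,\dots,c_r)$. This cannot hold for all $\hat x$ with support $S$.
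\end{proof}

Finally, we recall Poincar\'e's formal linearization at $e_n$, in the coordinates $x_1,\dots,x_r$. On the maximal ideal of $\C[[x_1,\dots,x_r]]$, the operator $L$ is triangular with nonzero diagonal entries $\langle\alpha,\lambda\rangle$. So we can solve $L\phi_j=\lambda_j-g_j$ and obtain formal coordinates
\begin{equation}\label{eq:lin}
\xi_j:=x_j\exp(\phi_j),\qquad L\xi_j=\lambda_j\xi_j .
\end{equation}

Order $\Q^r$ by a linear form with positive, $\Q$-independent real coefficients. For a differential field $F$, let $F((\xi))$ be the field of Hahn series $\sum_\alpha v_\alpha\xi^\alpha$, with $v_\alpha\in F$ and well-ordered support in $\Q^r$. It contains $F[[\xi]]$. Its valuation $\nu$ is the least exponent, and we give it the derivation
\begin{equation}\label{eq:hahn}
\Big(\sum_\alpha v_\alpha\xi^\alpha\Big)':=\sum_\alpha\big(v_\alpha'+\langle\alpha,\lambda\rangle v_\alpha\big)\xi^\alpha .
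\end{equation}
Note that $\nu(u')\ge\nu(u)$. We use the theorem that a Hahn field with algebraically closed coefficient field and divisible exponent group is algebraically closed~\cite{Mac}.

\subsection{Invariant Subvarieties}\label{ss:inv}

The goal of this subsection is the following proposition.

\begin{proposition}\label{prop:inv}
Let $n\ge2$. Every irreducible invariant subvariety of $\PP^r$ of positive dimension is a flat. Consequently, every regular solution $x$ has $\trdeg\C(x)=r$.
\end{proposition}

We start with curves. A \emph{branch} is an irreducible germ of an invariant analytic curve that is centered on a wall and is not contained in any wall.

\begin{lemma}\label{lem:branch}
The center of a branch is a singular point, and it determines the branch. No branch lies in an algebraic curve.
\end{lemma}

\begin{proof}
Through a nonsingular point of a wall there is only one invariant curve, and it lies in the wall. So the center $x^*$ is singular. We may assume that $x^*\in\cH$ and $x_n^*=0$.

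Parametrize the branch by $\tau$, so that $L$ restricts to $\rho(\tau)\,d/d\tau$. If $x_j$ vanishes to order $m_j\ge1$, then $Lx_j=x_jg_j$ gives $\rho(\tau)/\tau\to g_j(x^*)/m_j$. By Lemma~\ref{lem:eig}(1), this happens for only one $j$. Hence $x^*$ has support $\{1,\dots,n-1\}$.

Use the coordinates $s=x_n$ and $u=(x_1,\dots,x_{n-2})$. The branch satisfies
\begin{equation}\label{eq:sep}
s\,g_n(u,s)\,\frac{du}{ds}=(f_1,\dots,f_{n-2})(u,s).
\end{equation}
Let $\kappa:=g_n(x^*)$ and let $J$ be the Jacobian of the subgame at $x^*$. By Lemma~\ref{lem:eig}(1), the matrix $c\kappa-J$ is invertible for every rational $c>0$. Therefore~\eqref{eq:sep} has a unique formal power series solution $u=U(s)$ through $x^*$. Its coefficients are rational functions of $(p,x^*)$ over $\Q$, whose denominators are products of the numbers $\det(j\kappa-J)$, $j\geq1$.

Choose $\tau$ so that $s=\tau^m$. If $u(\tau)-U(\tau^m)$ had a leading term $v\tau^j$, then~\eqref{eq:sep} would give $(j/m)\kappa v=Jv$, which is impossible. So the branch is the graph of $U$.

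Suppose that this graph lies in an algebraic curve. Then finitely many of the series $s^iU_1(s)^j$ are linearly dependent. Equivalently, all maximal minors of their coefficient matrix vanish. By Lemma~\ref{lem:transfer}, the same holds for every pair $(\hat p,\hat x)$ with the same support at which the denominators are nonzero.

Take the constant zero-sum game with $A_{n1}=1$, $A_{ni}=\sqrt2$ for $1<i<n$, and $A_{ij}=0$ for $i,j<n$. Take any $\hat x$ in the relative interior of the face $x_n=0$ of the simplex. Here $J=0$ and $\kappa>0$. Since $\dot x_i=-A_{ni}x_ix_n$ for $i<n$, the graph of $U$ satisfies
\[
s=1-x_1-(1-\hat x_1)(x_1/\hat x_1)^{\sqrt2}.
\]
So $s$ and $x_1$ are algebraically independent on it, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inv}]
We use induction on $n$; the case $n=2$ is trivial. Let $Y\neq\PP^r$ be irreducible, invariant and of positive dimension. If $Y$ lies in a wall, the induction hypothesis applies. Suppose that it does not. Since $Y$ meets every wall, Lemma~\ref{lem:branch} shows that $\dim Y\ge2$. The components of its intersection with a wall then have positive dimension, so they are flats. Thus $Y$ contains a zero-dimensional flat, which we may take to be $e_n$.

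The ideal of $Y$ generates a nonzero $L$-stable ideal of $\C[[\xi]]$. The monomials $\xi^\alpha$ are eigenvectors of $L$ with distinct eigenvalues. Working modulo powers of the maximal ideal and using Krull's intersection theorem, we see that this ideal contains every monomial of each of its elements. By~\eqref{eq:lin}, some $x^\alpha$ then vanishes on $Y$. So $Y$ lies in a wall, a contradiction.

For the last claim, the Zariski closure over $\C$ of a regular solution is irreducible and invariant. It is not a point and lies in no wall, so it is $\PP^r$.
\end{proof}

Thus $\C(x)$ is isomorphic to the function field of $\cH$, with derivation $L$, for every regular solution $x$. We record one more consequence of Lemma~\ref{lem:branch}.

\begin{lemma}\label{lem:cross}
Let $W$ be a polynomial vector field on $\C^m$. Give $\C(z_1,\dots,z_m)$ a derivation that is $W$ times a nonzero rational function. Let $x$ be a regular solution in a finite extension $M$. Let $\nu$ be a valuation of $M$ that extends the order of vanishing along an irreducible hypersurface $D$. If $D$ is not invariant under $W$, then $\nu(x_1)=\dots=\nu(x_n)$. For type $\cZ$, the common value is $0$.
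\end{lemma}

\begin{proof}
The valuation $\nu$ corresponds to a prime divisor $D'$ on the normalization of $\C^m$ in $M$. The claim is that the rational map $[x]$ to $\PP^r$ does not send $D'$ into a wall.

Near a general point of $D$, choose analytic coordinates $(t,w)$ with $W=\partial/\partial t$ and $D=\{t=0\}$. Near a general point of $D'$, we then have coordinates $(\tau,w)$ with $t$ a power of $\tau$, and $[x]$ is holomorphic there. For general $w$, the curve $\tau\mapsto[x](\tau,w)$ is nonconstant, invariant and not contained in a wall. If $D'$ were sent into a wall, this curve would parametrize a branch. There are finitely many singular points, so by Lemma~\ref{lem:branch} the branch would not depend on $w$. Then $[x]$ would have rank at most one. But it has generic rank $r\ge2$ by Proposition~\ref{prop:inv}.
\end{proof}

\subsection{The Degeneration Technique}\label{ss:min}

We next prove the property known in model theory as strong minimality.

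\begin{proposition}\label{prop:min}
Let $x$ be a regular solution in a differential extension of a differential field $M$. Then $\trdeg_MM(x)$ is either $0$ or $r$.
\end{proposition}

The idea of deriving minimality from a rest point that lies on no proper invariant subvariety of positive dimension is due to Jaoui~\cite{Jao}, who works with non-resonant rest points. The interior rest points of constant zero-sum games are resonant. We therefore use Borel's fixed point theorem: a connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point~\cite[Theorem~10.4]{Bor}.

Let $X=(X_1,\dots,X_r)$ be the coordinates on $\cH$.

\begin{lemma}\label{lem:deg}
Suppose that $m:=\trdeg_MM(x)\ge1$. Let $\mathcal P\subset\C[X]$ be a finite-dimensional space such that some nonzero element of $M\otimes\mathcal P$ vanishes at $x$. Then, for every rest point $x^*$, some nonzero $P\in\mathcal P$ vanishes on a flat of positive dimension through $x^*$.
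\end{lemma}

\begin{proof}
Let $\mathfrak m$ be the maximal ideal of $x^*$, and let $[P]$ be the ideal generated by $P,LP,L^2P,\dots$. For $N\geq1$, define
\[
\Sigma_N:=\big\{P\in\PP(\mathcal P)\ \big|\ \dim\C[X]/([P]+\mathfrak m^N)\ge N\big\}.
\]
These sets are Zariski closed. They are also nested. Indeed, if the dimension is less than $N$, then two consecutive ideals $[P]+\mathfrak m^j$ with $j\leq N$ coincide, and the sequence is constant from there on.

Suppose that every $\Sigma_N$ is nonempty. Then some $P$ lies in all of them, and the zero set of $[P]$ has a component of positive dimension through $x^*$. This component is invariant, so its closure is a flat by Proposition~\ref{prop:inv}. It remains to show that $\Sigma_N\ne\emptyset$.

Let $B:=\C[u_1,\dots,u_r]/(u)^N$. Let $\mathcal J\subset M(x)\otimes B$ be the ideal generated by the Taylor expansions $Q(x+u)$ of all $Q\in M[X]$ with $Q(x)=0$. These $Q$ define a variety that is smooth of dimension $m$ at $x$. So $\mathcal J$ has codimension $\binom{N-1+m}{m}\ge N$. Let $\Gr$ be the Grassmannian of subspaces of $B$ of that codimension.

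For $X\in\cH$, let $\Theta(X)$ be the derivation of $B$ that sends $u$ to $f(X+u)-f(X)$. The linear system
\[
\dot X=f(X),\qquad \dot b=-\Theta(X)b
\]
induces an algebraic vector field on $\cH\times\Gr$. The derivation $b\mapsto b'+\Theta(x)b$ sends $x+u$ to $f(x+u)$. Hence it sends $Q(x+u)$ to $\tilde Q(x+u)$, where $\tilde Q\in M[X]$ and $\tilde Q(x)=Q(x)'$. So it preserves $\mathcal J$. This says that $(x,\mathcal J)$ is a solution of the induced vector field. Its Zariski closure $Y\subset\cH\times\Gr$ over $\C$ is therefore invariant.

The projection $Y\to\cH$ is proper, and it is dominant by Proposition~\ref{prop:inv}. So the fiber over $x^*$ is a nonempty projective variety. It is preserved by the group $\{\exp(t\Theta(x^*))\}$, and hence by the Zariski closure of this group, which is connected and commutative. Borel's theorem gives a point $(x^*,\mathcal J^*)\in Y$ with $\mathcal J^*$ stable under $\Theta(x^*)$.

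Consider two conditions on a point of $\cH\times\Gr$: the subspace is an ideal, and it contains $P(X+u)$ for some $P\in\PP(\mathcal P)$. Both are closed, the second because $\PP(\mathcal P)$ is projective. Both hold at $(x,\mathcal J)$, hence on $Y$. Identify $B$ with $\C[X]/\mathfrak m^N$, so that $\Theta(x^*)$ becomes $L$. Then $\mathcal J^*$ is an $L$-stable ideal of codimension at least $N$ that contains the class of a nonzero $P\in\mathcal P$. Thus $P\in\Sigma_N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:min}]
Suppose that $0<m<r$. We distinguish two cases.

\smallskip\noindent\emph{Case 1: $\cE\neq\cZ_{n,1}$, or $n$ is odd.} We claim that there is a rest point with full support. If $\cE\ne\cZ_{n,1}$, then $\cE$ contains a game with the dynamics of the identity matrix. For type $\cZ$, it is the zero-sum representation $\ell^{d-2}(\ell x-(x^\top x)\bfo)$ from~\cite{YCS}. The barycenter is a nondegenerate rest point of this game, so it persists under perturbation. The games with a rest point of full support thus form a set with nonempty interior that is constructible over $\Q$. Such a set contains every generic game. If $\cE=\cZ_{n,1}$ and $n$ is odd, the signed principal Pfaffians of order $n-1$ form a kernel vector of $A$. Its entries and their sum are nonzero by genericity. This proves the claim.

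The only flat through this rest point is $\PP^r$. This contradicts Lemma~\ref{lem:deg}, applied to the polynomials of a sufficiently large bounded degree.

\smallskip\noindent\emph{Case 2: $\cE=\cZ_{n,1}$ and $n$ is even.} The subgame without strategy $n$ gives a rest point that lies only on the wall $x_n=0$. If $m\le r-2$, then $x_1,\dots,x_{n-2}$ are algebraically dependent over $M$. So we can choose $\mathcal P\subset\C[X_1,\dots,X_{n-2}]$. No nonzero element of $\mathcal P$ vanishes on the wall, which contradicts Lemma~\ref{lem:deg}. The remaining value $m=r-1$ is excluded by a computation in Appendix~\ref{app:hyp}.
\end{proof}

\subsection{Relations Between Two Solutions}\label{ss:two}

We first show that a generic game has no nontrivial algebraic correspondence with itself. The comparison of residues in the proof follows a classical argument for first-order equations~\cite{Ros}.

\begin{proposition}\label{prop:self}
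If $x$ and $\tilde x$ are regular solutions of $p$ and $\tilde x$ is algebraic over $\C(x)$, then $\tilde x=x$.
\end{proposition}

\begin{proof}
Embed $\C(x)$ in $\C((\xi))$ by expansion at $e_n$, and extend the embedding to $\C(x,\tilde x)$. By Lemma~\ref{lem:pole}, $\tilde x$ has no negative exponents. By~\eqref{eq:hahn}, its constant term is a rest point $x^*$. Let
\[
T:=\{\alpha\in\Q^r\mid\langle\alpha,\lambda\rangle\in\Lambda(x^*)\}.
\]
All exponents of $\tilde x$ lie in $T$. Otherwise, let $v\xi^\alpha$ be the first term with $\alpha\notin T$. The nonlinear terms of $f$ at $x^*$ contribute nothing to the coefficient of $\xi^\alpha$ in $\tilde x'=f(\tilde x)$, because sums of smaller exponents lie in $T$. So $\langle\alpha,\lambda\rangle$ is an eigenvalue at $x^*$, a contradiction.

The series with exponents in $T$ form an algebraically closed field. By Proposition~\ref{prop:inv}, $x$ is algebraic over $\C(\tilde x)$, so $x$ lies in this field. Hence $T=\Q^r$, and Lemma~\ref{lem:eig}(2) gives $x^*=e_n$.

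We may now substitute $\tilde x$ into~\eqref{eq:lin}. The series $\xi_j(\tilde x)$ is a nonzero eigenvector of the derivation with eigenvalue $\lambda_j$. Therefore
\[
\xi_j(\tilde x)=c_j\xi_j,\qquad c_j\in\C\setminus\{0\}.
\]
In particular, each ratio $\tilde x_i/x_i$, $i\leq r$, is an invertible power series in $x_1,\dots,x_r$. It remains to show that $c_j=1$.

Restrict to the edge joining $e_n$ and $e_j$, with coordinate $s=x_j$. An algebraic power series remains algebraic when a variable is set to zero, as one sees by first dividing its equation by the largest possible power of that variable. So $\tilde x_j$ restricts to an algebraic series $\tilde s=c_js+\cdots$. On the edge, $\dot s=h(s)$, where $h$ is $s(1-s)$ times a generic polynomial. That polynomial has degree $d$ for type $\cG$ and degree $d-1$ for type $\cZ$. We have
\begin{equation}\label{eq:edge}
\frac{d\tilde s}{h(\tilde s)}=\frac{ds}{h(s)} .
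\end{equation}

\smallskip\noindent\emph{Case 1: $\deg h\ge3$.} For distinct roots $a,b$ of $h$,
\[
\frac{h_s(a)}{h_s(b)}=-\prod_{c}\frac{a-c}{b-c},
\]
where $h_s=dh/ds$ and $c$ runs over the other roots. This is a nonconstant function of the roots that is invariant under affine maps. The roots other than $0$ and $1$ are algebraically independent over $\Q$. So the ratio is irrational.

Consider~\eqref{eq:edge} on the compact Riemann surface of $\C(s,\tilde s)$. The right side has poles exactly where $s$ equals a root $a$. If it does so with multiplicity $m$, the residue is $m/h_s(a)$. The same holds for the left side and $\tilde s$. Comparing residues shows that $s-a$ and $\tilde s-a$ have the same zeros, with the same multiplicities. For two distinct nonzero roots $a,b$, the function
\[
\frac{(\tilde s-a)(s-b)}{(\tilde s-b)(s-a)}
\]
thus has no zeros or poles. It equals $1$ where $s=\tilde s=0$. Hence $\tilde s=s$ and $c_j=1$.

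\smallskip\noindent\emph{Case 2: $\deg h=2$.} Here $p=Ax$ and $h=A_{jn}s(1-s)$, so $\tilde s=c_js/(1+(c_j-1)s)$. Choose $i\ne j,n$. The restriction $\theta$ of $\tilde x_i/x_i$ to the edge is a nonzero algebraic function, and
\[
\frac{d\theta}{\theta}=\frac{A_{ij}-A_{in}}{A_{jn}}\cdot\frac{\tilde s-s}{s(1-s)}\,ds .
\]
If $c_j\ne1$, the residue at infinity is $-(A_{ij}-A_{in})/A_{jn}$, which is irrational. But the logarithmic differential of an algebraic function has rational residues. So $c_j=1$.
\end{proof}

Next we compare $p$ with a second game, which may be arbitrary.

\begin{proposition}\label{prop:rat}
Let $q\in\cG_{n,d}$ be any game. Let $\C(z)$ be the function field of $\cH$ with the derivation $L_q$ defined by $q$. If $x\in\C(z)^n$ is a regular solution of $p$, then $x$ is a relabeling of $z$.
\end{proposition}

\begin{proof}
We first show that $x$ is polynomial in $z$. Suppose that $x$ has a pole along an irreducible hypersurface $D\subset\cH$. For type $\cG$, take $i,j$ as in Lemma~\ref{lem:pole}(1). Then $x_i/x_j$ is a unit along $D$, so its logarithmic derivative $g_i(x)-g_j(x)$ has no pole there. This contradicts that lemma. For type $\cZ$, Lemma~\ref{lem:cross} shows that $D$ is invariant. Then $\nu(L_qu)\ge\nu(u)$ for all $u$, where $\nu$ is the order along $D$. This also contradicts Lemma~\ref{lem:pole}.

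Let $m\ge1$ be the degree of $x$ in $z$, and let $\nu$ now be the order along $\ell(z)=0$. We use~\eqref{eq:proj} for $q$. For type $\cG$, take $i,j$ as in Lemma~\ref{lem:pole}(1). As $R=x_i/x_j$ is a unit for $\nu$, we get
\[
-dm=\nu(L_qR/R)\ge-d .
\]
For type $\cZ$, apply Lemma~\ref{lem:cross} in the chart $z_1\ne0$. It shows that $\ell(z)=0$ is invariant for $q$. Hence $\nu(L_qR/R)\ge-d$ for every $R\neq0$, and Lemma~\ref{lem:pole}(2) again gives $-dm\ge-d$. So $m=1$ in both cases.

Thus $z\mapsto x$ is affine. It is dominant by Proposition~\ref{prop:inv}, so it is a bijection of $\cH$. It carries the $n$ hyperplanes $z_i=0$ to invariant hyperplanes of $p$. By Proposition~\ref{prop:inv}, these are the coordinate hyperplanes. So $x_{\pi(i)}=c_iz_i$ for a permutation $\pi$ and constants $c_i$. Finally, $\ell(x)=\ell(z)=1$ forces $c_i=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ind}}\label{ss:ind}

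We use induction on $k$, for regular solutions in arbitrary differential fields. The case $k=1$ is Proposition~\ref{prop:inv}. Suppose that the statement holds for fewer than $k$ solutions and fails for $x^{(1)},\dots,x^{(k)}$. By Proposition~\ref{prop:min}, each of these solutions is algebraic over the field generated by the others. Comparing transcendence degrees shows that all $n_a$ have a common value $n=r+1$.

\smallskip\noindent\emph{Case 1: $k=2$.} Every conjugate of $x^{(2)}$ over $\C(x^{(1)})$ is a regular solution of the second game and is algebraic over $\C(x^{(2)})$. By Proposition~\ref{prop:self}, it equals $x^{(2)}$. So $x^{(2)}$ is rational in $x^{(1)}$, and by symmetry $\C(x^{(1)})=\C(x^{(2)})$. Apply Proposition~\ref{prop:rat}, with $p$ the game of larger degree, or either game if the degrees agree. It shows that the two solutions are relabelings of each other, a contradiction.

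\smallskip\noindent\emph{Case 2: $k\ge3$.} Write $\tilde x:=x^{(k)}$. By induction, $K:=\C(x^{(1)},\dots,x^{(k-1)})$ is the function field of $\cH^{k-1}$. The field $M:=K(\tilde x)$ is a finite extension. Consider the norm
\[
\rho:=N_{M/K}(\tilde x_1/\tilde x_2)\in K .
\]

We first show that $\rho$ is a monomial. Let $D\subset\cH^{k-1}$ be an irreducible hypersurface other than the hyperplanes $x_i^{(a)}=0$. Suppose that $D$ is invariant. Then the $x^{(a)}$, $a<k$, restrict to solutions in the function field of $D$. The loci where some $x^{(a)}$ is a rest point, or a relabeling of another, have codimension $r\ge2$. So the restricted solutions are regular, and none is a relabeling of another. By induction they are algebraically independent, which is absurd. Hence $D$ is not invariant. By Lemma~\ref{lem:cross}, $\tilde x_1/\tilde x_2$ is a unit at every valuation above $D$, so $\rho$ has no zero or pole along $D$. It follows that
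\begin{equation}\label{eq:mono}
\rho=c\prod_{b<k}\prod_{i=1}^n\big(x_i^{(b)}\big)^{m_{b,i}},\qquad c\in\C\setminus\{0\},\quad m_{b,i}\in\mathbb Z .
\end{equation}

Now fix $a<k$, and let $F$ be the algebraic closure of $\C(x^{(a)})$. By Proposition~\ref{prop:min},
\begin{equation}\label{eq:nosub}
\text{every differential subfield of $F$ other than $\C$ has transcendence degree $r$.}
\end{equation}
For each $b\ne a,k$, choose a vertex of the $b$th game. Let $\xi$ be the list of all the linearizing coordinates~\eqref{eq:lin} at these vertices, and let $\lambda$ be the list of their eigenvalues. Form $F((\xi))$ as in~\eqref{eq:hahn}. The entries of $\lambda$ may now be dependent over $\Q$, which does not matter here. Expansion at the chosen vertices embeds $K$ in $F((\xi))$. Extend this embedding to $M$ in any way. By Lemma~\ref{lem:pole},
\[
\tilde x=\sum_{\alpha\ge0}v_\alpha\xi^\alpha,\qquad v_\alpha\in F^n,
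\]
and $v_0$ is a solution of the $k$th game.

We claim that $v_0$ is regular. Not all $v_\alpha$ lie in $\C^n$. Otherwise $x^{(a)}$, being algebraic over the other solutions, would have its entries in the algebraically closed field $\C((\xi))$, which meets $F$ only in $\C$. Let $\alpha$ be the least exponent with $v_\alpha\notin\C^n$, and suppose that $\alpha>0$. The coefficient of $\xi^\alpha$ in the replicator equation gives
\[
v_\alpha'=Cv_\alpha+\beta,
\]
where the matrix $C$ and the vector $\beta$ have entries in $\C$. Put $C$ in lower triangular form, and let $w$ be the first coordinate of $v_\alpha$ in the new basis that is not in $\C$. Then $w'\in\C w+\C$. So $\C(w)$ is a differential field of transcendence degree $1<r$, contrary to~\eqref{eq:nosub}. Hence $\alpha=0$. By~\eqref{eq:nosub}, $\C(v_0)$ has transcendence degree $r$, which proves the claim.

Any two extensions of the embedding give regular solutions $v_0$ in $F$, each algebraic over the other. They are equal by Proposition~\ref{prop:self}. Taking the product over all extensions, we find that $\rho$ has valuation $0$ and constant term
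\begin{equation}\label{eq:ct}
(v_{0,1}/v_{0,2})^{[M:K]}\notin\C .
\end{equation}
By~\eqref{eq:mono}, valuation $0$ means that $m_{b,i}=0$ whenever $b\ne a$ and $e_i$ is not the vertex chosen for $b$. The vertices were arbitrary, so $m_{b,i}=0$ for all $b\ne a$ and all $i$. The index $a<k$ was also arbitrary, and $k\ge3$. So all exponents vanish and $\rho\in\C$. This contradicts~\eqref{eq:ct}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:id}}\label{ss:id}

\emph{Item 1.} Merge the two lists of trajectories, keeping one representative of each relabeling class. By Theorem~\ref{thm:ind}, the free coordinates of the merged list are algebraically independent. The two statistics therefore agree as rational functions of these coordinates. Each statistic depends on exactly the populations in its own list, so the lists agree up to order and relabeling. Finally, a regular trajectory is Zariski dense in $\cH$, so it determines its polynomial vector field.

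\smallskip\noindent\emph{Item 2.} Let $K:=\C(x^{(1)},\dots,x^{(k)})$ and $F:=\C(y,\dot y,\dots)$. Let $\sigma$ be a differential $F$-embedding of $K$ into a differential extension of $K$. The solutions $\sigma(x^{(a)})$ give the same value of $\varphi$ as the $x^{(a)}$. We proved Theorem~\ref{thm:ind} in arbitrary differential fields, so the argument for item~1 applies. It shows that $\sigma(K)=K$ and that $\sigma$ is induced by an element of $\Gamma$.

The ring $K\otimes_FK$ carries the derivation $u\otimes v\mapsto u'\otimes v+u\otimes v'$. In characteristic zero, its minimal primes are stable under this derivation~\cite{Sei}. The residue field at a minimal prime contains two copies of $K$ that are algebraically independent over $F$. By the previous paragraph, the two copies coincide. So $K$ is algebraic over $F$. Applying the same paragraph to the $F$-embeddings of $K$ into its algebraic closure shows that $K/F$ is Galois, with group contained in $\Gamma$. Conversely, $\Gamma$ fixes $y$ and its derivatives. Hence $F=K^\Gamma$.

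If a rational system with state $z(t)$ produces $y$, then $F\subseteq\C(z(t))$. So its dimension is at least $\trdeg F=\sum_a(n_a-1)$.

\smallskip\noindent\emph{Item 3.} For $k=1$, the group $\Gamma$ is trivial by Proposition~\ref{prop:self}. Let $z(t)$ be the competing trajectory. By item~2, $\C(x)=F\subseteq\C(z)$. Since $\trdeg\C(x)=n-1$, the competing game has exactly $n$ strategies, and $\C(z)$ is the function field of $\cH$. By Proposition~\ref{prop:rat}, $x$ is a relabeling of $z$. The vector fields and the statistics then agree by Zariski density. \hfill$\square$

\section{Conclusion and Outlook}\label{sec:end}

We have shown that regular trajectories of generic polynomial games with at least three strategies are algebraically independent up to relabeling, and that this remains true within the zero-sum class. For such games, rational aggregation over strategies or over non-interacting populations loses no information about the populations involved, apart from labels. One exact scalar record determines their vector fields, and hence everything that full observation could reveal about the payoffs. For the same reason, no rational system of lower dimension describes the aggregate exactly.

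Several questions remain. Our results concern uniqueness for exact data. They give neither an efficient algorithm nor a bound on sensitivity to noise, and the experiments in~\cite{CS} suggest that the problem can be badly conditioned. For several populations, we have proved uniqueness only among generic models. Finally, sparse games and games with rational payoffs are not generic, and Example~\ref{ex} shows that they can admit algebraic relations. It would be useful to describe these relations in terms of the interaction graph.

\appendix
\section{Hypersurfaces for Constant Zero-sum Games}\label{app:hyp}

\begin{lemma}
Let $p=Ax$ be generic in $\cZ_{n,1}$, with $n\ge4$. Let $x$ be a regular solution in a differential extension of $M$. Then $\trdeg_MM(x)\ne r-1$.
\end{lemma}

\begin{proof}
Otherwise the ideal of $x$ in $M[X_1,\dots,X_r]$ is generated by an irreducible polynomial $P$. Write $X_n:=1-\sum_{i\le r}X_i$. Since $x$ is regular, no $X_i$ divides $P$. Let $\partial$ differentiate the coefficients of a polynomial, and let $L$ act $M$-linearly. Differentiating $P(x)=0$ gives
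\begin{equation}\label{eq:darboux}
\partial P+LP=QP,
\end{equation}
where $\deg Q\le1$ because $f$ is quadratic.

The operator $\partial$ does not raise degrees. So the top-degree part of~\eqref{eq:darboux} says that the leading form of $P$ defines an invariant hypersurface in the wall $\ell=0$. Only finitely many coefficients are involved, and the field they generate over $\Q$ embeds in $\C$ with $A$ remaining generic. The hypersurface has dimension $n-3\ge1$, so Proposition~\ref{prop:inv} applies. It shows that the leading form of $P$ is a scalar multiple of that of $\prod_{i=1}^nX_i^{m_i}$, for some integers $m_i\geq0$ that are not all zero. Consequently,
\[
Q=\sum_{i=1}^nm_ig_i+Q_0,\qquad Q_0\in M .
\]

Relabel so that $m_1>0$. Put $s=X_r$ and $u=(X_1,\dots,X_{r-1})$. Let $R(s)u^\gamma$ be the lowest term of $P$ in the lexicographic order on monomials in $u$, with the exponent of $X_1$ compared first. Then $\gamma_1=0$. On the edge $u=0$,
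\[
g_r=A_{rn}(1-s),\qquad g_n=-A_{rn}s,\qquad g_i=A_{in}+\beta_is\quad(i<r),
\]
where $\beta_i:=A_{ir}-A_{in}$. The coefficient of $u^\gamma$ in~\eqref{eq:darboux} gives
\[
\partial R+A_{rn}s(1-s)\frac{dR}{ds}+\sum_{i<r}\gamma_ig_iR=QR\qquad\text{on }u=0 .
\]
Comparing the coefficients of $s^{\deg R+1}$, we obtain
\[
-A_{rn}\deg R+\sum_{i<r}\gamma_i\beta_i=-(m_r+m_n)A_{rn}+\sum_{i<r}m_i\beta_i .
\]
The numbers $A_{rn},\beta_1,\dots,\beta_{r-1}$ are linearly independent over $\Q$. So $\gamma_1=m_1>0$, a contradiction.
\end{proof}

\section{Proof of Corollary~\ref{cor:samples}}\label{app:samples}

We use a dimension count of the kind introduced by Sontag~\cite{Son}. Let $\theta$ list the $k$ matrices modulo column shifts, the $k$ interior initial states and the weights. We do not require the matrices to be generic. Then $\theta$ ranges over a manifold $\mathcal M$ of dimension
\[
kn(n-1)+k(n-1)+(k-1)=N-1,\qquad N:=kn^2 .
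\]
Let $u(t,\theta)$ be the signal of $\theta$ minus the given signal. This function is analytic. Suppose that $u(\cdot,\theta)$ vanishes at $t_1,\dots,t_N$ but not identically. Then there are integers $m_i\ge0$ with
\[
\partial_t^{m_i}u(t_i,\theta)=0\ne\partial_t^{m_i+1}u(t_i,\theta),\qquad i=1,\dots,N .
\]
For each choice of $(m_i)$, the implicit function theorem shows that these conditions define a submanifold of $I^N\times\mathcal M$ of dimension $N-1$. Its projection to $I^N$ has measure zero, and there are countably many choices. So for almost every $(t_1,\dots,t_N)$, equal samples imply equal signals. Items 1 and 3 of Theorem~\ref{thm:id} complete the proof. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{Bor} A. Borel, \emph{Linear Algebraic Groups}, 2nd ed., Springer, 1991.
\bibitem{BHOT} N. Boull\'e, D. Halikias, S. E. Otto, A. Townsend, A zero-one law for one-shot system identification, arXiv:2607.15832.
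\bibitem{CS} V. Calleja-Solanas, S. Lamata-Ot\'in, C. G\'omez-Ambrosi, J. G\'omez-Garde\~nes, S. Meloni, Higher-order interactions in ecology can be hidden in plain sight, arXiv:2605.06301.
\bibitem{CP} S. C. Coutinho, J. V. Pereira, On the density of algebraic foliations without algebraic invariant sets, \emph{J. Reine Angew. Math.} 594 (2006).
\bibitem{DEJ} Y. Duan, C. Eagles, L. Jimenez, Algebraic independence of solutions to multiple Lotka--Volterra systems, preprint, 2025.
\bibitem{DN} Y. Duan, J. Nagloo, Algebraic independence of the solutions of the classical Lotka--Volterra system, arXiv:2502.17194.
\bibitem{FJM} J. Freitag, R. Jaoui, R. Moosa, When any three solutions are independent, \emph{Invent. Math.} 230 (2022).
\bibitem{HS} J. Hofbauer, K. Sigmund, \emph{Evolutionary Games and Population Dynamics}, Cambridge University Press, 1998.
\bibitem{Jao} R. Jaoui, On the density of strongly minimal algebraic vector fields, arXiv:2301.06362.
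\bibitem{Jou} J.-P. Jouanolou, \emph{\'Equations de Pfaff alg\'ebriques}, Lecture Notes in Math. 708, Springer, 1979.
\bibitem{LBB} T. E. Loman, A. P. Browning, R. E. Baker, Structural functional identifiability of unknown differential equation observation maps, arXiv:2611.22018.
\bibitem{Mac} S. MacLane, The universality of formal power series fields, \emph{Bull. Amer. Math. Soc.} 45 (1939).
\bibitem{Nem} J. N\v{e}mcov\'a, Structural identifiability of polynomial and rational systems, CWI Report MAS-E0806, 2008.
\bibitem{RER} C. H. Remien, M. J. Eckwright, B. J. Ridenhour, Structural identifiability of the generalized Lotka--Volterra model for microbiome studies, \emph{R. Soc. Open Sci.} 8 (2021), 201378.
\bibitem{Ros} M. Rosenlicht, The nonminimality of the differential closure, \emph{Pacific J. Math.} 52 (1974).
\bibitem{SVP} I. Sakos, A. Varvitsiotis, G. Piliouras, Data-scarce identification of game dynamics via sum-of-squares optimization, arXiv:2307.06640.
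\bibitem{Sei} A. Seidenberg, Differential ideals in rings of finitely generated type, \emph{Amer. J. Math.} 89 (1967).
\bibitem{Son} E. D. Sontag, For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification, \emph{J. Nonlinear Sci.} 12 (2002).
\bibitem{Tak} F. Takens, Detecting strange attractors in turbulence, in Lecture Notes in Math. 898, Springer, 1981.
\bibitem{TJ} P. D. Taylor, L. B. Jonker, Evolutionarily stable strategies and game dynamics, \emph{Math. Biosci.} 40 (1978).
\bibitem{YCS} H. Yin, X. Chen, B. Sinopoli, On zero-sum game representation for replicator dynamics, arXiv:2508.21299.
\end{thebibliography}

\end{document}
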